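# Belief Reconstruction in Sequential Multi-class Diagnosis: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the classes in a sequential diagnosis problem are exponential tilts of one density, the main theorem of Wang (2022) reconstructs the posterior from a statistic with $r$ coordinates, where $r$ is the rank of the matrix of tilting parameters. It also asserts that the reachable beliefs have dimension $r$. We obtain both conclusions from one line of Bayes' rule, which shows that the posterior log-odds are an injective affine function of the statistic. The reconstruction holds for every prior and for discrete, continuous or multivariate data. The equality of dimension and rank, for which the original argument gives only an upper bound, can fail if the prior has zeros or the statistic is redundant. We prove it in all other cases, and show that both degeneracies can be removed without changing the beliefs.

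## 1. Introduction

A decision maker who must name one of several hidden classes can often pay for another observation before committing. The best time to stop depends on the posterior probabilities of all the classes, so each additional class adds a dimension to the dynamic program. Wang (2022) avoids this growth for classes related by exponential tilting. The method rests on Theorem 1 of that paper, which makes two assertions about the rank $r$ of a parameter matrix:

- **Reconstruction.** In each period, the posterior is an explicit function of an $r$-dimensional sample average.
- **Dimension.** The set of reachable posteriors has dimensionality equal to $r$.

This note derives the two assertions from a single identity.

### Relevant Literature

The closest work is the proof in the appendix of Wang (2022), which is the only earlier proof of the theorem that we know. It starts from the claimed formula and rewrites it in four stages, through ratios against class $0$, until the posterior appears. These ratios require class $0$ to have positive prior probability. The proof then observes that a function of $r$ variables is confined to $r$ dimensions. It does not show that the dimension is at least $r$.

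Our ingredients are classical. Cancelling the common factor in an exponential-family posterior is a textbook step; Ekström and Wang (2021, §2) use it for sequential testing with one parameter. Log-ratio coordinates on the simplex are developed by Aitchison (1986). In these coordinates Bayesian updating is a translation (see Noé et al. 2025, §3.3) and exponential families are affine subspaces (see Erb and Ay 2020, §3.1). Our nonredundancy condition is the usual minimality condition on the statistic of an exponential family (Barndorff-Nielsen 1978). The Jacobian argument behind §4 is an idea that goes back to Dynkin (1951).

### Scope and Contributions

The original proof is already elementary, and ours also rests on Bayes' rule. The simplification is to compute forward with unnormalized weights, so that the four stages become one line and no prior probability appears in a denominator. Taking logarithms of the result then reduces the dimension claim to linear algebra. We claim no novelty for the individual steps.

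The reconstruction formula is proved with no added assumption. The dimension equality cannot be proved without qualification, because it is false in degenerate cases (§3.1). We prove it in all remaining cases and give the correct value in the degenerate ones. Section 4 is a supplement that is not needed for the theorem.

## 2. The Diagnosis Model

The hidden class lies in $\{0,1,\dots,N\}$ and has prior $\theta=(\theta_0,\dots,\theta_N)$. Given class $j$, the observations $y_1,y_2,\dots$ are independent with density or mass function $f_j$. The belief state in period $t$ is the posterior $\Pi_t=(\pi_{0t},\dots,\pi_{Nt})$. Bayes' rule states that

$$
\pi_{jt}\;\propto\;\theta_j\prod_{m=1}^t f_j(y_m), \tag{1}
$$

where $\propto$ denotes equality up to a positive factor that does not depend on $j$. Costs and stopping rules play no part in what follows.

The exponential tilting model assumes that

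$$
f_j(y)=f_0(y)\exp\{\beta_{j0}+\beta_j^{\mathsf T}h(y)\},\qquad j=0,\dots,N, \tag{2}
$$

where $\beta_j$ and $h(y)$ belong to $\mathbb R^p$, and where we set $\beta_0=0$ and $\beta_{00}=0$. Because $f_j$ has total mass one,

$$
\beta_{j0}=-\log\int \exp\{\beta_j^{\mathsf T}h(y)\}f_0(y)\,dy,
$$

with a sum in place of the integral for discrete data. All classes have the same set of possible observations, $\mathcal Y=\{y:f_0(y)>0\}$.

## 3. Belief Reconstruction

We begin with the objects introduced by Wang (2022). Write $e_1,\dots,e_N$ for the unit row vectors of length $N$, and put $e_0=0$.

**Definition 1.** Let $B$ be the $N\times p$ matrix with rows $\beta_1^{\mathsf T},\dots,\beta_N^{\mathsf T}$, and let $r=\operatorname{rank}B$. Fix a factorization $B=RP$ in which $R$ is $N\times r$ and $P$ is $r\times p$, both of rank $r$. The *diagnostic statistic* is

$$
x_t=\frac1t\sum_{m=1}^t Ph(y_m)\in\mathbb R^r .
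$$

As $y_1,\dots,y_t$ range over $\mathcal Y$, the values of $x_t$ form a set $\Omega_t$, and those of $\Pi_t$ form the *reachable belief space* $\mathcal F_t^\theta$.

The word "dimensionality" needs a definition. Wang (2022) applies it both to surfaces and to the countable meshes produced by discrete data. Log-odds give a notion that covers both. The map

$$
\ell(\Pi)=\Big(\log\frac{\pi_1}{\pi_0},\dots,\log\frac{\pi_N}{\pi_0}\Big)
$$

is a diffeomorphism from the beliefs with positive entries onto $\mathbb R^N$. Its inverse sends $z$ to the normalization of $(1,e^{z_1},\dots,e^{z_N})$.

**Definition 2.** The *dimensionality* of a set $\mathcal F$ of positive beliefs is the dimension of the affine hull of $\ell(\mathcal F)$. The model is *nonredundant* if there is no $a\neq0$ for which $a^{\mathsf T}Ph(y)$ is constant on $\mathcal Y$.

We can now state the theorem. Its proof is in the appendix.

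**Theorem 1.** *Assume (2), and let $t\ge1$.*

1. *For every prior, $\Pi_t=\mathcal T^t(x_t,\theta)$, where*

$$
\mathcal T^t_j(x,\theta)=\frac{\theta_j\exp\{t(\beta_{j0}+e_jRx)\}}{\theta_0+\sum_{i=1}^N\theta_i\exp\{t(\beta_{i0}+e_iRx)\}},\qquad j=0,\dots,N. \tag{3}
$$

2. *If the prior is positive, then $\mathcal T^t(\cdot,\theta)$ is a diffeomorphism from $\mathbb R^r$ onto a manifold $\mathcal M_t^\theta$ of dimension exactly $r$, and it carries $\Omega_t$ onto $\mathcal F_t^\theta$.*

3. *If the prior is positive, then the dimensionality of $\mathcal F_t^\theta$ equals $r=\operatorname{rank}B$ when the model is nonredundant, and is less than $r$ otherwise.*

Parts 1 and 2 give the reconstruction formula and the $r$-dimensional manifold of the original theorem. Part 2 also shows that $x_t$ carries no surplus information, since it can be recovered from the belief. Part 3 supplies the lower bound on the dimension.

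### 3.1. Sources of Degeneracy

Neither nonredundancy nor positivity of the prior can simply be dropped. The following examples do not depend on our choice of Definition 2.

**Example 1.** Take three Bernoulli classes with success probabilities $1/2$, $1/4$ and $3/4$. With $h(y)=y$, the matrix $B$ is a nonzero column and has rank $1$. The same classes also satisfy (2) with $h(y)=(y,1-y)^{\mathsf T}$, $\beta_{j0}=0$ and

$$
B=\begin{pmatrix}\log\frac12&\log\frac32\\[2pt] \log\frac32&\log\frac12\end{pmatrix},
$$

which has rank $2$. The reachable beliefs are the same in the two descriptions, so no notion of their dimension can equal the rank in both.

**Example 2.** If $\theta=(1,0,\dots,0)$, then every posterior equals $\theta$. The reachable belief space is a single point, whatever the rank of $B$.

### 3.2. Removing the Degeneracies

Any model can be put in nondegenerate form in two steps.

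1. Delete the classes with prior probability zero, whose posteriors are always zero. Take a remaining class $k$ as the baseline. Then (2) holds with parameters $\beta_{j0}-\beta_{k0}$ and $\beta_j-\beta_k$.
2. If a nontrivial linear combination of the entries of $h$ is constant on $\mathcal Y$, solve for one entry and substitute it into (2), absorbing the constant into the intercepts. Repeat until no such combination remains.

The resulting model is nonredundant, because its matrix $P$ has full row rank and so $a\ne0$ implies $a^{\mathsf T}P\neq0$. Neither step changes the posteriors of the remaining classes. Neither step increases the rank, since each only forms linear combinations of rows or of columns of $B$. Thus, for every model and prior, the dimensionality computed on the remaining classes equals the rank of the reduced matrix.

The second step is unnecessary for the usual binomial, Poisson, normal, gamma and beta statistics. These are $y$, $(y,y^2)$, $(\log y,y)$ and $(\log y,\log(1-y))$, and none satisfies a nontrivial affine relation on its support.

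## 4. Extension to Geometric Dimension

For smooth continuous models, the reachable beliefs fill an open piece of the manifold once $r$ observations have been taken. Write $\dim_H$ for Hausdorff dimension.

**Proposition 1.** *Suppose that the prior is positive, the model is nonredundant, $\mathcal Y$ is a connected open subset of $\mathbb R^d$, and $h$ is continuously differentiable on $\mathcal Y$. Then*

$$
\min\{t,r\}\;\le\;\dim_H\mathcal F_t^\theta\;\le\;\min\{dt,r\}.
$$

*For $t\ge r$, the set $\mathcal F_t^\theta$ contains a nonempty relatively open subset of $\mathcal M_t^\theta$.*

Hence Definition 2 agrees with the ordinary geometric dimension from period $r$ onward. For univariate observations the geometric dimension is exactly $\min\{t,r\}$. This accounts for the remark in Wang (2022) that, when $r=2$, the first period yields only a curve and later periods yield surfaces.

## 5. Summary and Discussion

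Under exponential tilting, the posterior log-odds equal a deterministic vector plus $tRx_t$. The reconstruction formula is this fact written in terms of probabilities. The dimension formula follows because $R$ is injective and averaging does not change an affine hull. The rank of $B$ can overstate the dimension only if the prior excludes a class or the statistic is redundant, and both conditions can be checked before any data arrive.

## Appendix

### EC.1. Proof of Theorem 1

*Part 1.* Substitute (2) into (1) and drop the common positive factor $\prod_m f_0(y_m)$. Since $\beta_j^{\mathsf T}=e_jRP$,

$$
\pi_{jt}\;\propto\;\theta_j\prod_{m=1}^t\exp\{\beta_{j0}+e_jRPh(y_m)\}\;=\;\theta_j\exp\{t(\beta_{j0}+e_jRx_t)\}.
$$

Normalizing gives (3).

*Part 2.* Put $b=(\beta_{10},\dots,\beta_{N0})^{\mathsf T}$. In log-odds, (3) reads

$$
\ell\big(\mathcal T^t(x,\theta)\big)=\ell(\theta)+tb+tRx. \tag{EC.1}
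$$

As $R$ has full column rank, the right side is an affine bijection from $\mathbb R^r$ onto an $r$-dimensional affine subspace. Composing it with $\ell^{-1}$ gives the diffeomorphism, which sends $\Omega_t$ onto $\mathcal F_t^\theta$ by Part 1.

*Part 3.* By the same bijection, the dimensionality of $\mathcal F_t^\theta$ is the dimension of the affine hull of $\Omega_t$. We have $\Omega_1\subseteq\Omega_t\subseteq\operatorname{conv}\Omega_1$, because an observation can be repeated $t$ times and $x_t$ is an average. So $\Omega_t$ has the same affine hull as $\Omega_1=Ph(\mathcal Y)$. This hull is all of $\mathbb R^r$ exactly when $Ph(\mathcal Y)$ lies in no hyperplane, which is nonredundancy. ∎

### EC.2. Proof of Proposition 1

The case $r=0$ is trivial, so let $r\geq1$. Locally Lipschitz maps do not increase Hausdorff dimension. By Part 2 of Theorem 1, it therefore suffices to prove the claims for $\Omega_t\subseteq\mathbb R^r$. The upper bound follows because $\Omega_t$ is a $C^1$ image of the open set $\mathcal Y^t\subseteq\mathbb R^{dt}$.

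For the lower bound, put $g=Ph$. The partial derivatives $\partial_k g(y)$, with $y\in\mathcal Y$ and $1\le k\le d$, span $\mathbb R^r$. Otherwise some $a\ne0$ would be orthogonal to all of them, and $a^{\mathsf T}g$ would be constant on the connected open set $\mathcal Y$, contrary to nonredundancy. Choose from them a basis $v_m=\partial_{k_m}g(z_m)$, $m=1,\dots,r$.

Let $q=\min\{t,r\}$. For $m\le q$, let $y_m$ be the point $z_m$ with $s_m$ added to its $k_m$th coordinate, and hold any other observations fixed. The map $s\mapsto x_t$ is $C^1$ near $0\in\mathbb R^q$. Its Jacobian at $0$ is $(v_1,\dots,v_q)/t$, which has rank $q$.

Select $q$ coordinates of $x_t$ that give an invertible minor of this Jacobian. By the inverse function theorem, the projection of $\Omega_t$ onto those coordinates contains a nonempty open subset of $\mathbb R^q$. Hence $\dim_H\Omega_t\ge q$. When $t\ge r$, all $r$ coordinates are selected, so $\Omega_t$ itself has nonempty interior. ∎
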